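# A Short Proof that Lie Derivatives Determine the Continuous Symmetries of a Section

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otto, Zolman, Kutz, and Brunton showed that the symmetries of a continuous section of a vector bundle form a closed, embedded Lie subgroup whose Lie algebra is the nullspace of the Lie derivative. Their proof rests on Cartan's closed subgroup theorem, which we observe is also a special case of their statement. We prove the full result directly in three steps: **1. differentiating** scalar measurements of the transformed section; **2. smoothing** these measurements by a convolution; and **3. projecting** onto the nullspace of their derivatives. The proof uses no product formula, no extraction of subsequences, and no form of Frobenius' theorem. The closed subgroup theorem follows as a corollary.

## 1 Introduction

A continuous symmetry imposes one condition on a model for each element of a Lie group. Computation becomes practical when these conditions are replaced by linear equations in the Lie algebra. Otto et al. (2025) justify this replacement for all continuous sections of vector bundles under fiber-linear actions, and they use it to enforce, discover, and promote symmetry in machine learning.

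Their main result, Theorem 2 below, makes three assertions about a section $F$:

1. **Generators.** The equation $\mathcal L_\xi F=0$ characterizes the generators $\xi$ of one-parameter groups of symmetries.
2. **Linearity.** These generators form a Lie subalgebra, even when $F$ is not differentiable.
3. **Embedding.** The symmetries form a closed, embedded subgroup tangent to this subalgebra.

The first assertion is a short computation. Otto et al. obtain the other two by checking that the symmetry group is closed and invoking Cartan's theorem. That citation contains the difficulty, since every closed subgroup is the symmetry group of some continuous section (Corollary 5).

*We prove all three assertions by writing the symmetry group as the common level set of a translation-invariant family of smooth functions.* The generators then form a nullspace, and the embedding follows from one use of the inverse function theorem. The whole proof is in Appendix B, which depends on no other appendix. We also give short proofs of the companion results on enforcing symmetry and on submanifolds, with one correction to the latter.

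## 2 Executive summary

Let $H$ be the symmetry group of $F$ inside a Lie group $G$. Transform $F$ by $g$, evaluate the result at a point, and read off one coordinate. This gives a continuous function $f(g)$, and $g\in H$ exactly when $f(g)=f(e)$ for all such functions.

### 2.1 Differentiating

A left translate of one of these functions is another one. Hence, if all their derivatives along $\exp(t\xi)$ vanish at $t=0$, they vanish for every $t$, and the curve stays in $H$.

### 2.2 Smoothing

Each $f$ is unchanged by right translations from $H$. Left and right translations commute, so the smooth averages
$$u(g)=\int_G\varphi(a)f(ag)\,\mathrm da$$
have the same property. They still distinguish $H$ from the rest of $G$. The generators therefore form the common nullspace $\mathfrak h$ of linear functionals $\mathrm du(e)$.

### 2.3 Projecting

Near the identity, an element $\exp(\xi)$ is determined by finitely many values $u(\exp\xi)$ together with the projection $P\xi$ onto $\mathfrak h$. If $\exp(\xi)$ is a symmetry, then $\xi$ and $P\xi$ give the same data. Thus $\xi=P\xi$, and $H$ is flat in exponential coordinates.

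## 3 Related work

### 3.1 Enforcing and discovering symmetry

Finzi et al. (2021) enforce equivariance of linear layers through Lie algebra constraints. Moskalev et al. (2022) recover invariances of trained networks from a nullspace. Otto et al. (2025) unify these approaches for sections of vector bundles. Theorems 2, 3, and 7 are theirs, as is our notation, and our comparisons refer to the arXiv version of their paper. Our first step is a scalar form of their identity $\frac{\mathrm d}{\mathrm dt}\mathcal K_{\exp(t\xi)}F=\mathcal K_{\exp(t\xi)}\mathcal L_\xi F$. The other two steps replace their appeal to Cartan's theorem.

### 3.2 Closed subgroups

The closed subgroup theorem is due to von Neumann (1929) for matrix groups and to Cartan (1930) in general. The usual proof appears in Lee (2013, Theorem 20.12) and, in an economical form, in Le Donne (2024, Section 4.3.2). It combines the inverse function theorem with three limiting arguments:

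- Integer powers of small subgroup elements show that their limiting directions generate one-parameter subgroups.
- A limit of products shows that these directions are closed under addition.
- A convergent subsequence of normalized transverse directions rules out further subgroup elements near the identity.

Our proof replaces all three with one convolution.

Machado (1982) and Skopenkov (2007) obtain the theorem from more general criteria for a set to be a submanifold. Skopenkov's short argument uses the Baire category theorem and the existence of differentiability points of Lipschitz maps. We need neither.

### 3.3 Additional ideas

Smoothing by convolution on a Lie group is the device of Gårding (1947). Treating a stabilizer as a level set is standard for smooth actions on finite-dimensional manifolds (Lee, 2013, Chapter 7). Describing a subgroup and its Lie algebra through translates of functions is standard for algebraic groups (Borel, 1991). Reductions of infinitesimal conditions to finitely many points appear in Iglesias-Zemmour and Karshon (2012), Otto et al. (2025), and Biaggi et al. (2026).

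Our contribution is to combine these ideas into a proof that does not presuppose the closed subgroup theorem. We know of no earlier account of this argument, although its ingredients are classical.

## 4 Elementary facts about Lie groups

Throughout, $G$ is a finite-dimensional Lie group with identity $e$, identity component $G_0$, and Lie algebra $\mathfrak g=T_eG$. We fix an inner product on $\mathfrak g$. Beyond calculus, the main proof uses the following facts (see Lee, 2013).

- **(F1)** The map $\exp:\mathfrak g\to G$ is smooth, with $\exp((s+t)\xi)=\exp(s\xi)\exp(t\xi)$ and $\mathrm d\exp(0)=\mathrm{Id}$. It maps small open balls about $0$ diffeomorphically onto neighborhoods of $e$.
- **(F2)** A $C^1$ map whose derivative is injective at a point is injective near that point.
- **(F3)** A subgroup that is an embedded submanifold is a Lie subgroup. Its tangent space at $e$ is its Lie algebra, a subalgebra of $\mathfrak g$.
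- **(F4)** Right translation of the inner product on $\mathfrak g$ gives a right-invariant Riemannian metric on $G$. Its volume measure satisfies $\int_G\psi(ag)\,\mathrm da=\int_G\psi(a)\,\mathrm da$ for every continuous, compactly supported $\psi$.

## 5 Operators for studying symmetry of sections

Let $\pi:E\to\mathcal M$ be a smooth real vector bundle of finite rank. Let $\Theta$ be a smooth right action of $G$ on $E$ that is *fiber-linear*. This means that it covers a smooth right action $\theta$ on $\mathcal M$ and that each map $\Theta_g:E_p\to E_{\theta_g(p)}$ is linear.

**Definition 1.** The transform of a section $F$ by $g\in G$ is
$$\boxed{\ \mathcal K_gF=\Theta_{g^{-1}}\circ F\circ\theta_g.\ }$$
We call $F$ **equivariant** under $g$ when $\mathcal K_gF=F$, and we write $\operatorname{Sym}_G(F)$ for the set of all such $g$.

The action laws give $\mathcal K_e=\mathrm{Id}$ and $\mathcal K_a\mathcal K_g=\mathcal K_{ag}$, so $\operatorname{Sym}_G(F)$ is a subgroup. The *Lie derivative* along $\xi\in\mathfrak g$ is
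$$\boxed{\ \mathcal L_\xi F(p)=\left.\frac{\mathrm d}{\mathrm dt}\right|_{t=0}\mathcal K_{\exp(t\xi)}F(p),\ }$$
computed in the vector space $E_p$. We write $F\in D(\mathcal L_\xi)$ when this derivative exists at every $p$.

The main theorem identifies the continuous symmetries of $F$.

**Theorem 2.** *For every continuous section $F$, the group $\operatorname{Sym}_G(F)$ is a closed, embedded Lie subgroup of $G$. Its Lie algebra is*
$$\mathfrak{sym}_G(F)=\{\xi\in\mathfrak g:\ F\in D(\mathcal L_\xi)\text{ and }\mathcal L_\xi F=0\}.$$
*Appendix B contains the proof.*

Its companion expresses equivariance through finitely many linear constraints.

**Theorem 3.** *Let $\xi_1,\dots,\xi_q$ generate $\mathfrak g$ as a Lie algebra, and let $g_1,\dots,g_{n_G-1}$ represent the components of $G$ other than $G_0$. A continuous section $F$ is $G_0$-equivariant exactly when*
$$F\in D(\mathcal L_{\xi_i})\quad\text{and}\quad\mathcal L_{\xi_i}F=0,\qquad i=1,\dots,q.\tag{1}$$
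*It is $G$-equivariant exactly when (1) holds and $\mathcal K_{g_j}F=F$ for every $j$. Appendix C contains the proof.*

The corresponding results for maps $\mathcal V\to\mathcal W$ between vector spaces are the case $E=\mathcal V\times\mathcal W$.

## 6 Discovering symmetry with test functions

The proof of Theorem 2 is organized around one notion.

**Definition 4.** A set $\mathcal U$ of functions $G\to\mathbb R$ is a **test family** for a subgroup $H$ if it contains all left translates $g\mapsto u(ag)$ of its members and
$$H=\{g\in G:\ u(g)=u(e)\text{ for all }u\in\mathcal U\}.\tag{2}$$

Applying (2) to the translates of $u\in\mathcal U$ gives
$$u(ah)=u(a)\qquad\text{for all }a\in G,\ h\in H.\tag{3}$$

A continuous section supplies a continuous test family. Convolution produces a smooth one, and a smooth test family supplies a chart. Since this argument does not use Cartan's theorem, it also proves that theorem.

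**Corollary 5.** *Every closed subgroup of $G$ is the symmetry group of a continuous section of a trivial line bundle. In particular, it is an embedded Lie subgroup. Appendix A contains the proof.*

For continuously differentiable models the convolution can be skipped. The proof then shows that a few scalar measurements detect all symmetries near the identity.

**Corollary 6.** *Let $F$ be a $C^1$ section whose symmetry group has codimension $r$. There are points $p_1,\dots,p_r$, covectors $\lambda_i\in E_{p_i}^*$, and a neighborhood $W$ of $e$ such that, for $g\in W$,*
$$\mathcal K_gF=F\quad\Longleftrightarrow\quad\lambda_i\big(\mathcal K_gF(p_i)-F(p_i)\big)=0\ \text{ for }i=1,\dots,r.$$
*Appendix A contains the proof.*

## 7 Invariant submanifolds

Now let $G$ act smoothly on a manifold $\mathcal N$ from the right, with infinitesimal generators $\hat\theta(\xi)_p=\frac{\mathrm d}{\mathrm dt}\big|_{t=0}\,p\cdot\exp(t\xi)$. An immersed submanifold $\mathcal M$ is *weakly embedded* if every smooth map into $\mathcal N$ with values in $\mathcal M$ is smooth as a map into $\mathcal M$. Following Otto et al., we call it *arcwise-closed* if it contains the endpoints of every smooth curve $\gamma:[a,b]\to\mathcal N$ with $\gamma((a,b))\subset\mathcal M$.

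**Theorem 7.** *For an immersed submanifold $\mathcal M\subset\mathcal N$, the set*
$$\mathfrak s=\{\xi\in\mathfrak g:\ \hat\theta(\xi)_p\in T_p\mathcal M\text{ for all }p\in\mathcal M\}$$
*is the Lie algebra of a unique connected Lie subgroup $H$.*

1. *If $\mathcal M$ is weakly embedded and arcwise-closed, then $H$ is the largest connected Lie subgroup preserving $\mathcal M$. In this case $\mathcal M$ is $G_0$-invariant exactly when $\mathfrak s$ contains a generating set of $\mathfrak g$. It is $G$-invariant if also $\mathcal M\cdot g_j\subset\mathcal M$ for one $g_j$ in each remaining component.*
2. *If $\mathcal M$ is properly embedded, then $S=\{g:\mathcal M\cdot g=\mathcal M\}$ is a closed, embedded Lie subgroup with identity component $H$.*

*Appendix D contains the proof.*

**Remark 8.** The arXiv version of Otto et al. states part 2 with $\mathcal M\cdot g\subset\mathcal M$ in place of equality. That set need not be a group. For $\mathcal M=\{0,1,2,\dots\}\subset\mathbb R$ under translations, it consists of the nonnegative integers.

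## 8 Conclusion

The symmetry group of a continuous section can be described by smooth equations on the group, however rough the section is. Its Lie algebra is then a nullspace, and its manifold structure comes from the local injectivity of a single map.

A reader who takes Cartan's theorem as given needs only the first step of the proof, which is essentially the argument of Otto et al. The simplification lies in the complete proof, where three limiting arguments are exchanged for one differentiation under an integral. Theorems 2 and 3 also need no correspondence between subalgebras and subgroups. We retain that correspondence only in Theorem 7, where the subgroup need not be closed.

## Appendix A. Proofs of the corollaries

**Proof of Corollary 5.** Let $H$ be a closed subgroup. Using the metric in (F4), with infinite distance between different components, set
$$F(p)=\min\{1,\operatorname{dist}(p,H)\},\qquad p\in G.$$
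This function is continuous and vanishes exactly on $H$. Regard it as a section of $G\times\mathbb R\to G$ with the action $\Theta_g(p,y)=(pg,y)$, so that $\mathcal K_gF(p)=F(pg)$. Right invariance of the metric gives $H\subset\operatorname{Sym}_G(F)$. Conversely, $\mathcal K_gF=F$ implies $F(g)=F(e)=0$, so $g\in H$. Now apply Theorem 2. ∎

**Proof of Corollary 6.** The test family $\mathcal C$ in Appendix B now consists of $C^1$ functions, so Step 3 applies with $\mathcal U=\mathcal C$. Since $\mathfrak h$ has codimension $r$, we can choose exactly $r$ functions $u_i=f_{p_i,\lambda_i}$ there. Take $W=\exp(B)$. Step 3 shows that every $g\in W$ with $U(g)=U(e)$ is a symmetry. The converse is immediate. ∎

## Appendix B. Proof of Theorem 2

Set $H=\operatorname{Sym}_G(F)$ and
$$\mathfrak h=\{\xi\in\mathfrak g:\ \exp(t\xi)\in H\text{ for all }t\in\mathbb R\}.$$
Let $\mathcal C$ consist of the continuous functions
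$$f_{p,\lambda}(g)=\lambda\big(\mathcal K_gF(p)\big),\qquad p\in\mathcal M,\ \lambda\in E_p^*.$$
They satisfy (2) because covectors separate the points of each fiber. In particular, $H$ is closed. The identity $\mathcal K_{ag}=\mathcal K_a\mathcal K_g$ gives
$$f_{p,\lambda}(ag)=f_{\theta_a(p),\,\lambda\circ\Theta_{a^{-1}}}(g),$$
so $\mathcal C$ is a test family for $H$.

**Step 1: Differentiating.** For every test family $\mathcal U$ for $H$,
$$\xi\in\mathfrak h\quad\Longleftrightarrow\quad\left.\frac{\mathrm d}{\mathrm dt}\right|_{t=0}u(\exp t\xi)\text{ exists and equals }0\text{ for all }u\in\mathcal U.\tag{4}$$
The forward implication follows from (2). For the converse, the derivative of $t\mapsto u(\exp t\xi)$ at $t=s$ is the derivative in (4) for the translate $g\mapsto u(\exp(s\xi)g)$. It therefore exists and vanishes for every $s$. Hence $u(\exp t\xi)=u(e)$ for all $t$ and $u$, and (2) gives $\xi\in\mathfrak h$.

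A curve in a finite-dimensional fiber has derivative zero exactly when all its linear coordinates do. Thus (4) with $\mathcal U=\mathcal C$ says that $\mathfrak h=\mathfrak{sym}_G(F)$.

**Step 2: Smoothing.** We claim that
$$\mathcal U=\{u\in C^\infty(G):\ u(gh)=u(g)\text{ for all }g\in G,\ h\in H\}$$
is a test family for $H$. It is closed under left translation, and its members are constant on $H$. It remains to separate each $k\notin H$ from $e$.

Choose $f\in\mathcal C$ with $f(k)>f(e)$, changing the sign of $\lambda$ if needed. The set $\{a:f(ak)>f(a)\}$ is open and contains $e$. Let $\varphi\ge0$ be a nonzero smooth function with compact support in this set, and define
$$u(g)=\int_G\varphi(a)f(ag)\,\mathrm da=\int_G\varphi(ag^{-1})f(a)\,\mathrm da.$$
The two integrals agree by (F4). The first shows that $u(k)>u(e)$. By (3) applied to $f$, it also shows that $u(gh)=u(g)$ for $h\in H$. The second shows that $u$ is smooth: all derivatives in $g$ fall on $\varphi$, and for $g$ in a compact set $C$ the integrand is supported in the compact set $(\operatorname{supp}\varphi)C$. This proves the claim.

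**Step 3: Projecting.** By (4), we have $\mathfrak h=\bigcap_{u\in\mathcal U}\operatorname{Null}(\mathrm du(e))$, which is a linear subspace. Since $\mathfrak g$ is finite-dimensional, finitely many $u_i\in\mathcal U$ give a map $U=(u_1,\dots,u_r)$ with $\operatorname{Null}(\mathrm dU(e))=\mathfrak h$. Let $P$ be the orthogonal projection onto $\mathfrak h$, and set
$$\Psi(\xi)=\big(P\xi,\ U(\exp\xi)\big).$$
The nullspace of $\mathrm d\Psi(0)$ is $\mathfrak h^\perp\cap\mathfrak h=\{0\}$. By (F1) and (F2), there is an open ball $B$ centered at $0$ on which $\Psi$ is injective and $\exp$ is a diffeomorphism onto a neighborhood of $e$.

Suppose that $\xi\in B$ and $U(\exp\xi)=U(e)$, as happens whenever $\exp\xi\in H$. Since $P\xi\in B$ and $\exp(P\xi)\in H$,
$$\Psi(\xi)=\big(P\xi,\ U(e)\big)=\Psi(P\xi),$$
and so $\xi=P\xi\in\mathfrak h$. Together with $\exp(\mathfrak h)\subset H$, this gives
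$$H\cap\exp(B)=\exp(\mathfrak h\cap B).$$
Thus $(\exp|_B)^{-1}$ is a slice chart for $H$ at $e$, and left translation by elements of $H$ gives slice charts at all its other points. Hence $H$ is an embedded submanifold with $T_eH=\mathfrak h=\mathfrak{sym}_G(F)$. By (F3), it is a Lie subgroup with this Lie algebra. ∎

## Appendix C. Proof of Theorem 3

By Theorem 2, condition (1) says that the Lie algebra of $H=\operatorname{Sym}_G(F)$ contains every $\xi_i$, and hence equals $\mathfrak g$. Then $H$ is open as well as closed, so it contains every component of $G$ that it meets. It contains $G_0$ because $e\in H$, and it equals $G$ if it also contains every $g_j$. The converse implications follow from the definitions. ∎

## Appendix D. Proof of Theorem 7

We use the following results from Lee (2013).

- A smooth vector field tangent to an immersed submanifold restricts to a smooth vector field on it. Brackets of tangent fields are tangent (Proposition 8.23 and Corollary 8.32).
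- The map $\hat\theta$ is a Lie algebra homomorphism (Theorem 20.15).
- Every subalgebra of $\mathfrak g$ is the Lie algebra of a unique connected Lie subgroup (Theorem 19.26).
- A connected Lie group is generated by any neighborhood of the identity (Proposition 7.14), and hence by its exponentials.

The first three show that $\mathfrak s$ is a subalgebra and provide $H$.

Under the hypotheses of part 1, we claim that
$$\xi\in\mathfrak s\quad\Longleftrightarrow\quad\mathcal M\cdot\exp(t\xi)\subset\mathcal M\ \text{ for all }t.\tag{5}$$
Fix $p\in\mathcal M$ and consider the integral curve $\gamma(t)=p\cdot\exp(t\xi)$ of $\hat\theta(\xi)$. If $\gamma$ stays in $\mathcal M$, weak embedding gives $\gamma'(0)\in T_p\mathcal M$.

Conversely, let $\xi\in\mathfrak s$. The set $J=\gamma^{-1}(\mathcal M)$ contains $0$. It is open, by local existence of integral curves in $\mathcal M$ and their uniqueness in $\mathcal N$. A finite endpoint of the component of $J$ containing $0$ would belong to $J$ by arcwise-closedness, which is impossible for an open set. Thus $J=\mathbb R$, proving (5).

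Since $H$ is generated by $\exp(\mathfrak s)$, it preserves $\mathcal M$. By (5), any connected Lie subgroup preserving $\mathcal M$ has its Lie algebra in $\mathfrak s$, so it lies in $H$. In particular, $G_0$ preserves $\mathcal M$ exactly when the subalgebra $\mathfrak s$ equals $\mathfrak g$. The remaining components of $G$ are the cosets $G_0g_j$, which completes part 1.

A properly embedded submanifold is a closed subset and satisfies the hypotheses of part 1. The subgroup
$$S=\{g:\ p\cdot g\in\mathcal M\text{ and }p\cdot g^{-1}\in\mathcal M\text{ for all }p\in\mathcal M\}$$
is therefore closed, and it is embedded by Corollary 5. Its identity component contains the connected group $H$, and it is contained in $H$ by part 1. ∎
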